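# ON THE BOUNDARY CORRECTED ESTIMATION OF RÉNYI ENTROPIES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liitiäinen, Lendasse and Corona showed that weighting nearest neighbor distances reduces the bias in estimating a Rényi entropy of order $0<\beta<1$ to $o(M^{-1/n})$, for $M$ points in dimension $n\ge2$. Their argument rests on a boundary expansion established in a separate paper. We give a short, self-contained proof of both the expansion and the bias bound, for Lipschitz densities bounded away from zero on bounded Lipschitz domains. The estimator is normalized and the argument of its logarithm is bounded below by $1/M$, since the expected value is otherwise undefined.

## 1. INTRODUCTION

The entropy of a density can be estimated from the distances between neighboring sample points [1]. When the support has a boundary, points close to it have unusually distant neighbors, which causes a bias of order $M^{-1/n}$. The main result of Liitiäinen, Lendasse and Corona [2, Theorem 3] is that a weighted sum over several neighbors cancels this term. Most of the difficulty lies in a two-term expansion of the moments of the distances, which [2] quotes from a 29-page report, later published as [3]. A variance bound, also quoted, is needed to pass to the logarithm.

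In this paper, we prove all of these steps. The simplification comes from fixing the probability mass of a ball and integrating over its center before any sampling takes place. The sample size and the rank of the neighbor then disappear from the geometry, and the radius of the ball obeys deterministic bounds. After a local mean of the density is taken out, the remaining error is exactly zero outside a thin boundary layer. Two applications of dominated convergence give the expansion. No tail estimates, Poisson approximation, curvature bounds or tubular neighborhoods are needed.

The ingredients have a history. Percus and Martin [4] expressed nearest neighbor moments as Beta integrals of the inverse volume function, and averaged that function over a closed surface. Our starting point is theirs. The same representation is used for weighted entropy estimators of smooth densities in [5]. Replacing a boundary by its tangent plane is classical; see [6] for a general theory in random geometry, and [7] for Lipschitz boundaries in spectral asymptotics. The closest work is [3], to which the expansion is due, and we claim no priority over it for these devices. Boundary expansions on a cube, with a growing number of neighbors, appear in [8]. Our variance bound is the standard combination of the Efron–Stein inequality with Stone's cone argument [9, 10].

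Section 2 fixes the assumptions. Section 3 proves the expansion and Section 4 the main theorem. In Section 5, we apply the same argument to the Shannon entropy, for which [2] states an expansion without proof.

## 2. RÉNYI ENTROPY AND THE ASSUMPTIONS

Let $(X_i)_{i=1}^M$ be an i.i.d. sample with density $p$ on $\mathcal X\subset\mathbb R^n$, and set $p=0$ outside $\overline{\mathcal X}$. For a fixed $\alpha>0$ we write

$$s=\alpha/n,\qquad I=\int_{\mathcal X}p(x)^{1-s}dx .$$

When $\alpha<n$, the Rényi entropy of order $1-s$ is $H_{1-s}(p)=s^{-1}\log I$. Throughout, we assume the following.

**(A)** *The dimension is $n\ge2$, the set $\mathcal X$ is open and bounded with Lipschitz boundary, and $p$ is Lipschitz and strictly positive on $\overline{\mathcal X}$.*

The condition on the boundary means that each of its points has an open neighborhood $W$ in which, after a rotation,

$$\mathcal X\cap W=\{(y,x_n)\in W:\ x_n>g(y)\} \tag{1}$$

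for a Lipschitz function $g:\mathbb R^{n-1}\to\mathbb R$. The surface measure on this graph is $dS=\sqrt{1+\|\nabla g(y)\|^2}\,dy$.

In [2], the boundary and the positive density are twice differentiable. We understand the conditions on $p$ to hold up to the boundary, as the expansion involves its boundary values. We also take $\mathcal X$ to lie on one side of its boundary; a two-sided component is a null set and can be added to $\mathcal X$. Thus (A) covers the setting of [2], and it covers cubes and other convex polytopes as well.

We use Rademacher's theorem, which states that a Lipschitz function on an open subset of Euclidean space is differentiable almost everywhere. Under the assumptions of [2] it is not needed.

## 3. NEAREST NEIGHBOR DISTANCES AND THE BOUNDARY

Let $d_{i,k}$ be the Euclidean distance from $X_i$ to its $k$-th nearest neighbor in the sample; ties have probability zero. Set

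$$\delta_{M,k,\alpha}=\frac1M\sum_{i=1}^M d_{i,k}^\alpha,\qquad m_k(a)=\frac{\Gamma(k+a)\Gamma(M)}{\Gamma(k)\Gamma(M+a)} .$$

For fixed $k$ and $a>0$, the quantity $m_k(a)$ is of order $M^{-a}$.

The boundary enters through a single function. Let $V_n$ be the volume of the unit ball. For $\tau\ge0$, let $v(\tau,\rho)$ be the volume of $\{z:\|z\|\le\rho,\ z_n>-\tau\}$. It is continuous and strictly increasing in $\rho$, so we may define $\lambda(\tau)$ by

$$v(\tau,\lambda(\tau))=1 .$$

The function $\lambda$ is nonincreasing and equals $V_n^{-1/n}$ for $\tau\ge V_n^{-1/n}$. Hence

$$\kappa=\int_0^\infty\big(\lambda(\tau)^\alpha-V_n^{-s}\big)\,d\tau$$

is finite and depends only on $n$ and $\alpha$.

**Theorem 1.** *Assume (A) and fix $k\ge1$ and $\alpha>0$. As $M\to\infty$,*

$$E[\delta_{M,k,\alpha}]=V_n^{-s}I\,m_k(s)+\kappa\,m_k(s+1/n)\int_{\partial\mathcal X}p^{1-s-1/n}dS+o(M^{-s-1/n}). \tag{2}$$

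This is the expansion quoted as Theorem 2 in [2], with $D=\kappa+V_n^{-s-1/n}$ in the notation used there. We first prove a deterministic version.

### 3.1. Balls of a Given Mass

For $x\in\mathcal X$ and $0<u,h\le1$, define

$$F_x(r)=\int_{B(x,r)}p,\qquad r_x(u)=\min\{r:F_x(r)\ge u\},\qquad R_h(x)=\frac{r_x(h^n)}{h}.$$

Since $F_x$ is continuous, the ball $B(x,hR_h(x))$ has mass exactly $h^n$. By (1) and compactness, every $x\in\mathcal X$ is the vertex of a cone of fixed height and aperture contained in $\mathcal X$. As $p$ is bounded above and below, $F_x(r)/r^n$ lies between two positive constants for $0<r\le\operatorname{diam}\mathcal X$. Consequently, there is a constant $L$ with

$$L^{-1}\le R_h(x)\le L\qquad(x\in\mathcal X,\ 0<h\le1). \tag{3}$$

**Lemma 1.** *Under (A), as $h\to0$,*

$$\int_{\mathcal X}p\,R_h^\alpha\,dx=V_n^{-s}I+h\,\kappa\int_{\partial\mathcal X}p^{1-s-1/n}dS+o(h).$$

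*Proof.* Let $p_h(x)$ be the mean value of $p$ over $\mathcal X\cap B(x,hR_h(x))$. We split the integrand as

$$p\,R_h^\alpha=p\,(V_np_h)^{-s}+e_h, \tag{4}$$

which defines $e_h$ on $\mathcal X$, and we set $e_h=0$ elsewhere.

*The first term.* By (3) and the Lipschitz condition, $(p_h-p)/h$ is uniformly bounded. It tends to zero wherever $p$ is differentiable, because the ball eventually lies in $\mathcal X$ and the linear part of $p$ averages to zero over it. The map $q\mapsto q^{-s}$ is Lipschitz on $[\min_{\overline{\mathcal X}}p,\max_{\overline{\mathcal X}}p]$, so dominated convergence gives

$$\int_{\mathcal X}p\,(V_np_h)^{-s}dx=V_n^{-s}I+o(h).$$

*The second term.* The functions $e_h$ are uniformly bounded. If $x$ is farther than $Lh$ from $\partial\mathcal X$, its ball lies in $\mathcal X$. Then $V_np_h(x)R_h(x)^n=1$, and so $e_h(x)=0$. By a finite partition of unity near $\partial\mathcal X$, it therefore suffices to show that

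$$\frac1h\int\chi\,e_h\,dx\to\kappa\int_{\partial\mathcal X}\chi\,p^{1-s-1/n}dS \tag{5}$$

for continuous $\chi$ with compact support in a neighborhood $W$ as in (1).

Substituting $x_h=(y,g(y)+ht)$ turns the left side of (5) into

$$\int_{\mathbb R^{n-1}}\int_0^\infty\chi(x_h)\,e_h(x_h)\,dt\,dy. \tag{6}$$

For small $h$, the integrand vanishes unless $x_h$ lies in the support of $\chi$ and within $Lh$ of the graph of $g$. This confines $y$ to a fixed compact set and forces $t\le(1+\operatorname{Lip}g)L$. Thus dominated convergence applies, and it remains to find the pointwise limit.

Fix $t>0$ and a point $y$ at which $g$ is differentiable. We may suppose that $\xi=(y,g(y))\in W$, as otherwise the integrand is eventually zero. Put $q=p(\xi)$ and $J=\sqrt{1+\|\nabla g(y)\|^2}$. For fixed $z=(z',z_n)$ and small $h$,

$$x_h+hz\in\mathcal X\iff t+z_n>\frac{g(y+hz')-g(y)}{h}.$$

Hence, for almost every $z$, the value $p(x_h+hz)$ tends to $q$ times the indicator of the half-space $\{t+z_n>\nabla g(y)\cdot z'\}$. The origin lies in this half-space at distance $t/J$ from its boundary. For every $\rho>0$, it follows that

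$$h^{-n}F_{x_h}(h\rho)=\int_{\|z\|\le\rho}p(x_h+hz)\,dz\ \to\ q\,v(t/J,\rho)=v(q^{1/n}t/J,\ q^{1/n}\rho).$$

The limit is strictly increasing in $\rho$ and equals $1$ at $\rho_*=q^{-1/n}\lambda(q^{1/n}t/J)$. So $F_{x_h}(h\rho)$ is eventually below $h^n$ if $\rho<\rho_*$, and eventually above it if $\rho>\rho_*$. Therefore

$$R_h(x_h)\to q^{-1/n}\lambda(q^{1/n}t/J). \tag{7}$$

Since also $p(x_h)\to q$ and $p_h(x_h)\to q$, the integrand of (6) tends to

$$\chi(\xi)\,q^{1-s}\big(\lambda(q^{1/n}t/J)^\alpha-V_n^{-s}\big).$$

Its integral over $t$ is $\kappa\,\chi(\xi)\,q^{1-s-1/n}J$. As $J\,dy=dS$, this proves (5). ∎

### 3.2. Proof of Theorem 1

Given $X_1=x$, the distances from $x$ to the other $M-1$ points are i.i.d. with distribution function $F_x$. They can be generated by applying the nondecreasing function $r_x$ to independent uniform variables. The $k$-th smallest of these uniform variables has the Beta$(k,M-k)$ distribution, so

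$$d_{1,k}\ \text{ has the law of }\ r_{X_1}(U),\qquad U\sim\mathrm{Beta}(k,M-k)\ \text{ independent of }X_1. \tag{8}$$

Moreover, $E[U^a]=m_k(a)$. Thus $E[\delta_{M,k,\alpha}]=E[G(U)]$, where $G(u)=\int p(x)r_x(u)^\alpha dx$. Lemma 1 with $h=u^{1/n}$ reads

$$G(u)=V_n^{-s}I\,u^s+\Big(\kappa\int_{\partial\mathcal X}p^{1-s-1/n}dS+\eta(u)\Big)u^{s+1/n},$$

with $\eta(u)\to0$ as $u\to0$. By (3), $\eta$ is bounded away from $u=0$ as well. For each $\varepsilon>0$ there is therefore a $K$ with $|\eta(u)|\le\varepsilon+Ku$ on $(0,1]$.

Taking expectations gives the two main terms of (2), with an error of at most

$$\varepsilon\,m_k(s+1/n)+K\,m_k(s+1/n+1).$$

Since $\varepsilon$ is arbitrary, the error is $o(M^{-s-1/n})$. ∎

## 4. THE BOUNDARY CORRECTED ESTIMATOR

Following [2], fix weights $(w_k)_{k=1}^l$ such that

$$\sum_{k=1}^l w_k\frac{\Gamma(k+s)}{\Gamma(k)}=V_n^s,\qquad \sum_{k=1}^l w_k\frac{\Gamma(k+s+1/n)}{\Gamma(k)}=0, \tag{9}$$

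and define

$$S_M=\frac{\Gamma(M+s)}{\Gamma(M)}\sum_{k=1}^l w_k\,\delta_{M,k,\alpha},\qquad \hat H=\frac1s\log\max(S_M,\,1/M). \tag{10}$$

**Theorem 2.** *Assume (A), let $0<\alpha<n$, and let the weights satisfy (9). As $M\to\infty$,*

$$E[\hat H]=H_{1-\alpha/n}(p)+o(M^{-1/n}).$$

This is Theorem 3 of [2], with two necessary repairs to the formula printed there. First, the factor $\Gamma(M+s)/\Gamma(M)$ appears in the derivation in [2] but is missing from the definition of the estimator. Without it the weighted sum tends to zero.

Second, $S_M$ is negative with positive probability whenever $M>2l$, so $E[\log S_M]$ is undefined. Indeed, the coefficients in the second equation of (9) are positive and strictly increasing, and the weights are not all zero. Summation by parts then shows that $w_j+\dots+w_l<0$ for some $j$. If the sample forms two tight clusters of $j$ and $M-j$ points, $S_M$ has the sign of this sum. The maximum in (10) changes the estimator only on an event of probability $O(1/M)$, by Equation (11) below and Chebyshev's inequality.

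To handle the logarithm, we need a bound on the variance.

**Lemma 2.** *Under (A), for fixed $k\geq1$ and $\alpha>0$, we have $\operatorname{Var}[\delta_{M,k,\alpha}]=O(M^{-1-2s})$.*

*Proof.* Let $M\ge k+2$ and $T=\sum_i d_{i,k}^\alpha$, and let $T_j$ be the same statistic for the sample without $X_j$. The Efron–Stein inequality [11, Theorem 3.1] states that

$$\operatorname{Var}[T]\le\sum_j E[(T-T_j)^2]$$

whenever $T$ and the $T_j$ are square integrable functions of independent variables and $T_j$ does not depend on the $j$-th variable.

Let $A_j$ consist of $j$ and of all $i$ for which $X_j$ is among the $k$ nearest neighbors of $X_i$. Deleting $X_j$ affects only the terms with $i\in A_j$, each by at most $d_{i,k+1}^\alpha$. Every index $i$ belongs to exactly $k+1$ of the sets $A_j$.

Cover $\mathbb R^n$ by a fixed number $\gamma$ of cones with vertex $X_j$, such that any two directions in one cone make an angle below $\pi/3$. A cone contains at most $k$ points with index in $A_j\setminus\{j\}$. Otherwise the one farthest from $X_j$ would be strictly closer to $k$ other points than to $X_j$. Hence $|A_j|\le1+\gamma k$, and by the Cauchy–Schwarz inequality,

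$$\sum_j(T-T_j)^2\le(1+\gamma k)(k+1)\sum_i d_{i,k+1}^{2\alpha}.$$

By (3) and (8), $E[d_{1,k+1}^{2\alpha}]\le L^{2\alpha}m_{k+1}(2s)=O(M^{-2s})$. Thus $\operatorname{Var}[T]=O(M^{1-2s})$, and $\delta_{M,k,\alpha}=T/M$. ∎

*Proof of Theorem 2.* Insert (2) into $S_M$. By (9), the volume terms add up to $I$ and the boundary terms cancel. Together with Lemma 2, this shows that $Z=S_M/I-1$ satisfies

$$E[Z]=o(M^{-1/n}),\qquad \operatorname{Var}[Z]=O(M^{-1}). \tag{11}$$

For $M\ge2/I$, we have

$$|s\hat H-\log I-Z|\le\big(2+4\log(MI)\big)Z^2. \tag{12}$$

If $Z\ge-1/2$, this follows from $|\log(1+Z)-Z|\le2Z^2$. If $Z<-1/2$, it follows from $|Z|\le2Z^2$ and $|s\hat H-\log I|\le\log(MI)\le4Z^2\log(MI)$.

By (11), the right side of (12) has expectation $O\big((M^{-1}+M^{-2/n})\log M\big)$, which is $o(M^{-1/n})$ because $n\ge2$. Hence $sE[\hat H]=\log I+o(M^{-1/n})$. ∎

## 5. THE SHANNON ENTROPY

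The same proof applies to logarithmic distances. Let $H_1(p)=-\int_{\mathcal X} p\log p\,dx$, let $\psi$ be the digamma function, and put

$$C(M,k)=\frac{\psi(k)-\psi(M)-\log V_n}{n},\qquad \kappa_0=\int_0^\infty\log\big(V_n^{1/n}\lambda(\tau)\big)\,d\tau .$$

**Theorem 3.** *Assume (A) and fix $k\ge1$. As $M\to\infty$,*

$$E[\log d_{1,k}]=\frac{H_1(p)}{n}+C(M,k)+\kappa_0\,m_k(1/n)\int_{\partial\mathcal X}p^{1-1/n}dS+o(M^{-1/n}).$$

*Proof.* In place of (4), write $p\log R_h=-n^{-1}p\log(V_np_h)+e_h$. The logarithm is Lipschitz on the range of $p_h$ and $p$ over $\mathcal X$. As in Lemma 1, the first term therefore integrates to $(H_1(p)-\log V_n)/n+o(h)$.

Again $e_h$ is bounded, by (3), and vanishes farther than $Lh$ from the boundary. By (7), $e_h(x_h)$ tends to $q\log\big(V_n^{1/n}\lambda(q^{1/n}t/J)\big)$, whose integral over $t$ is $\kappa_0\,q^{1-1/n}J$. Thus

$$\int_{\mathcal X}p\log R_h\,dx=\frac{H_1(p)-\log V_n}{n}+h\,\kappa_0\int_{\partial\mathcal X}p^{1-1/n}dS+o(h).$$

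Now use (8) with $\log r_x(u)=n^{-1}\log u+\log R_{u^{1/n}}(x)$ and $E[\log U]=\psi(k)-\psi(M)$. The remainder is bounded as in Section 3.2, with $s=0$. ∎

Consequently, if fixed weights satisfy $\sum_k w_k=n$ and $\sum_k w_k\Gamma(k+1/n)/\Gamma(k)=0$, then

$$\sum_{k=1}^l w_k\Big(\frac1M\sum_{i=1}^M\log d_{i,k}-C(M,k)\Big)$$

has expectation $H_1(p)+o(M^{-1/n})$. The third constraint imposed in [2, Section 6], which involves the digamma function, is not needed.

## 6. CONCLUSIONS

For a positive Lipschitz density on a bounded Lipschitz domain, the boundary correction of [2] follows from one deterministic expansion for the radii of balls of equal mass. The dependence on $k$ and $M$, which the weights exploit, comes entirely from the moments of a Beta variable. The argument gives no rate beyond $o(M^{-1/n})$, and it does not cover unbounded supports or densities that vanish at the boundary.
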